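\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\qf}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
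\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\title{Asymptotically exact local bounds to the spectra of preconditioned
Galerkin and discontinuous Galerkin methods for scalar diffusion problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.}
Element-by-element computations give guaranteed bounds to all eigenvalues of a preconditioned finite element matrix, but these bounds need not be close to the eigenvalues. This paper determines how much accuracy local bounds can attain. We consider symmetric scalar diffusion problems with Dirichlet conditions and without lower order terms, discretized by the Galerkin or discontinuous Galerkin method on quasi-uniform meshes. From patches of width $O(R)$ elements we construct guaranteed two-sided bounds that locate every eigenvalue up to an error $O(1/\log^2R)$ in its value and a relative error $R^{-1/10}$ in its index. For the extreme eigenvalues there is no error in the index. The estimate is uniform in the mesh size and needs no regularity of the bounded diffusion coefficient. A two-dimensional example shows that no splitting into local matrices achieves a better order than $1/\log^2R$. For convection terms and for systems the result is false. For linear elements in the plane, the Laplace preconditioner, and splittings that keep constants in the kernels, the best local bound to the imaginary parts tends under mesh refinement to half the oscillation of the stream function, whatever the patch size.

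\section{Introduction}

We study how accurately the spectrum of a preconditioned matrix $\sP^{-1}\sA$ can be enclosed by solving small independent eigenvalue problems. Two classes of problems are considered: (a) scalar diffusion problems discretized by the Galerkin or the discontinuous Galerkin (DG) method, and (b) convection-diffusion problems discretized by the Galerkin method. The answers for these two classes turn out to be opposite.

Element-wise bounds to extreme eigenvalues are classical, see e.g.~\cite{Wathen}. Following Nielsen et al.~\cite{NTH}, Gergelits et al.~\cite{GMNS} paired the individual eigenvalues with local ranges of a scalar coefficient. Two-sided bounds to all ordered eigenvalues for tensor data and other discretizations were given in~\cite{LPZ,PL}. Our starting point is the paper of Gaynutdinova et al.~\cite{GLPVZ}, which treats DG and convection. Its DG bounds rest on a redistribution: every element integral is shared among the edges of the element with the weights $\frac13$. Thus the splitting of $\sA$ and $\sP$ into local matrices is something that can be chosen.

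All these bounds are guaranteed, and for conforming elements with continuous scalar coefficients they become exact under mesh refinement. In general they do not, see~\cite[Example~4.3]{LPZ}. On the finest meshes in~\cite{GLPVZ}, a DG condition number $20.8$ is bounded by $31.9$, and a largest imaginary part $0.41$ by $3.5$. Can such gaps be closed by a better splitting, with patches of a size independent of the mesh? This is not obvious. The condition number of $\sP$ grows under refinement, and the entries of $\sP^{-1}\sA$ decay slowly.

Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $\sP^{-1}\sA$. We obtain the following results.
\begin{itemize}
\item[1.] For symmetric scalar diffusion problems without lower order terms, with Dirichlet conditions on a Lipschitz polygon or polyhedron, quasi-uniform meshes and a fixed polynomial degree, patches of width $O(R)$ elements give numbers $(\gamma_{\min})_j$ such that
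\[
\lambda_{\lceil j/(1+R^{-1/10})\rceil}-\frac{C}{\log^2R}\le(\gamma_{\min})_j\le\lambda_j,\qquad j=1,\dots,N,
\]
and analogous upper bounds (Theorems~\ref{main} and~\ref{FE}). The constant is independent of the mesh size, and it depends on the data of $\sA$ only through their magnitude. In particular, for uniformly positive definite problems the condition number can be certified to any prescribed accuracy by solving $O(N)$ independent problems of a bounded size.
\item[2.] The order $1/\log^2R$ is optimal among all splittings into local matrices, even those chosen with full knowledge of $\sA$. This holds already for linear elements on a square and a scalar coefficient between $\frac12$ and $2$ (Theorem~\ref{sharp}).
\item[3.] For a plane convection field with a stream function, linear elements and the Laplace preconditioner, we find the limit under mesh refinement of the best bound to the imaginary parts, among splittings that keep constants in the kernels. It does not depend on the patch size, and it can exceed the true value by an arbitrary factor (Theorem~\ref{conv}). The same example shows that the first result fails for symmetric systems.
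\end{itemize}

The first result also explains the basic hypothesis of~\cite{PL,GLPVZ}, that $\sA$ and $\sP$ are sums of local semi-definite matrices with equal kernels. For the problems in item~1, this hypothesis follows from the global positive definiteness of $\sA$. Patches of width $\exp(C\sqrt\kappa)$, $\kappa=\lambda_N/\lambda_1$, always suffice, and width $\exp(c\sqrt\kappa)$ can be necessary. Local semi-definite splittings are also used in algebraic domain decomposition~\cite{AG}. They are explicit for diagonally dominant matrices~\cite{AJR}, they can be bypassed by a low rank correction~\cite{GS}, and on a given cover they are equivalent to local Gram representations~\cite{KSW}. We are not aware of an earlier bound to the required patch size in terms of $\kappa$.

Let us note that the spectrum of a single bounded operator of finite range can be approximated from patches with an error $O(1/R)$, see~\cite{CCL,HMT}. Those results use the Euclidean norm. Applied to $\sA-\lambda\sP$, they leave an error proportional to the identity matrix, which $\sP$ does not control uniformly in the mesh size. The sharp G\aa rding inequality for difference schemes~\cite{LN} is also related, but it requires smooth coefficients.

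Our proof combines several known devices. A real function is wound around a circle, as in Nash's spirals~\cite{Nash}, which reduces its amplitude and almost preserves its energy on every element. This works only when the gradient has roughly one magnitude. We therefore separate the magnitudes by the IMS localization formula~\cite{CFKS}, applied to the logarithm of a weight built by Rubio de Francia's iteration~\cite{RdF}. The use of weighted bounds to control commutators goes back to~\cite{CRW}. The individual eigenvalues are then counted by Dirichlet-Neumann bracketing, averaged over shifted tilings as in~\cite{HM}.

The paper has the following structure. Section~\ref{secAlg} contains the construction of the bounds and the proof of their accuracy in an algebraic setting. In Section~\ref{secDG} we verify the assumptions for the Galerkin and DG methods and prove optimality. Section~\ref{secConv} is devoted to convection. Limitations and open questions are collected in the conclusion.

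Matrices and vectors are set in sans serif. We write $\sM\qf{\su}=\su^*\sM\su$, and $\nu(\sM)$ is the number of negative eigenvalues of a symmetric matrix $\sM$. Recall that $\nu$ is subadditive, that $\nu(\sX^T\sM\sX)\le\nu(\sM)$ for every rectangular $\sX$, and that $\sM\ge\sM'$ implies $\nu(\sM)\le\nu(\sM')$. The Euclidean norm is $|\cdot|$, while distances and diameters in $\R^d$ are taken in the maximum norm $|\cdot|_\infty$. Cubes are half-open and parallel to the axes, and $tQ$ is the cube $Q$ dilated by $t$ about its centre. We use the abbreviations DOF (degree of freedom), SIPG (symmetric interior penalty DG), s.p.d.\ (symmetric positive definite) and s.p.s.d.\ (symmetric positive semi-definite).

\section{Eigenvalue bounds from patches for preconditioned symmetric matrices}\label{secAlg}

Let $d\in\{2,3\}$ and let
\[
\sA=\sum_{k=1}^{N_{\rm loc}}\sA_k,\qquad \sP=\sum_{k=1}^{N_{\rm loc}}\sP_k
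\]
be sums of real symmetric $N\times N$ matrices. The $j$-th DOF is placed at a node $x_j\in\R^d$; nodes may coincide. The $k$-th contribution involves a nonempty set $D_k$ of DOFs. We fix $j(k)\in D_k$ and put $y_k=x_{j(k)}$. Each contribution is labelled as interior or boundary, and we define
\[
\sG_k\su=(\su_j-\su_{j(k)})_{j\in D_k}\quad\text{(interior)},\qquad
\sG_k\su=(\su_j)_{j\in D_k}\quad\text{(boundary)}.
\]
A \emph{field} is a collection $\sg=(\sg_k)_k$ with $\sg_k\in\R^{D_k}$. An example is the discrete gradient $\sG\su=(\sG_k\su)_k$. For $Q\subset\R^d$ let
\[
\|\sg\|_{p,Q}^p=\sum_{y_k\in Q}|\sg_k|^p,\qquad \|\su\|_{p,Q}^p=\sum_{x_j\in Q}|\su_j|^p,
\]
where $Q$ is omitted if $Q=\R^d$. We assume the following, with constants $C_0\ge24$ and $\Lambda>0$.
\begin{itemize}
\item[(A1)] The nodes of each $D_k$ form a set of diameter at most $1$. Every unit cube contains $x_j$ for at most $C_0$ indices $j$, and $y_k$ for at most $C_0$ indices $k$.
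\item[(A2)] $C_0^{-1}|\sG_k\su|^2\le\sP_k\qf{\su}\le C_0|\sG_k\su|^2$ and $-\Lambda\sP_k\le\sA_k\le\Lambda\sP_k$.
\item[(A3)] For every cube $Q$ of side $\rho\ge C_0$ there is a linear functional $c_Q$, which is zero if $Q$ contains the point $y_k$ of a boundary contribution, such that
\[
\|\su-c_Q(\su)\|_{2,Q}\le C_0\,\rho^{1-d/6}\|\sG\su\|_{3/2,2Q}.
\]
\item[(A4)] There is a linear map $\sS$ from fields to $\R^N$ with $\sS\sG=\sI$, such that $\Pi=\sG\sS$ satisfies $\|\Pi\sg\|_p\le C_0\|\sg\|_p$ for $p=\frac32,2,3$.
\end{itemize}
The matrices $\sA_k$ may be indefinite, and no relation between neighbouring $\sA_k$ is required. Assumptions (A1), (A3) and (A4) concern only the mesh. By (A2) and (A4), $\sP$ is s.p.d. In this section $C,C_1,C_2,\dots$ denote positive constants depending only on $C_0$. H\"older's inequality, (A1) and (A3) give
\begin{equation}\label{poinc}
\|\su-c_Q(\su)\|_{p,Q}\le C\rho\,\|\sG\su\|_{p,2Q},\qquad p=\tfrac32,\,2.
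\end{equation}
Note also that $\sG_k(\su-c_Q(\su))=\sG_k\su$ whenever $y_k\in Q$.

\subsection{Construction of the bounds}

For a function $\omega$ on $\R^d$ let $\sA[\omega]=\sum_k\omega(y_k)\sA_k$, and similarly for other assembled matrices. Choose $R\ge2$ and $\varepsilon>0$, and set
\[
N_{\rm sh}=\lceil R^{1/4}\rceil,\qquad \ell=R/N_{\rm sh}.
\]
For $s=1,\dots,N_{\rm sh}$, let $\mathcal Q_s$ be the lattice tiling of $\R^d$ by cubes of side $R$ with a vertex at $s\ell(1,\dots,1)$. For $Q\in\mathcal Q_s$ put
\begin{equation}\label{pou}
\phi_Q(x)=\Bigl(1-\frac{\dist(x,Q)}{\ell}\Bigr)_+,\qquad
\chi_Q=\phi_Q\Bigl(\sum_{Q'\in\mathcal Q_s}\phi_{Q'}^2\Bigr)^{-1/2},\qquad
w_Q=3^{-d}\,1_{3Q}.
\end{equation}
Then $\sum_Q\chi_Q^2=\sum_Qw_Q=1$, and $\chi_Q$ vanishes outside $3Q$. The patch matrices are
\begin{equation}\label{patch}
\sP_Q=\sP[\chi_Q^2],\qquad \sA_Q=\sA[\chi_Q^2]+\varepsilon\,\sP[w_Q-\chi_Q^2].
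\end{equation}
For each $s$ they sum to $\sP$ and $\sA$, respectively, and
\begin{equation}\label{pencil}
\sA_Q-\lambda\sP_Q=\bigl(\sA-(\lambda+\varepsilon)\sP\bigr)[\chi_Q^2]+\varepsilon\,\sP[w_Q].
\end{equation}
The term with $\varepsilon$ lends a little stiffness from each patch to its neighbours.

Both $\sA_Q$ and $\sP_Q$ vanish on ${\rm Ker}\,\sP[w_Q]$. On its orthogonal complement, the matrix~\eqref{pencil} is s.p.d.\ for $\lambda\le-\Lambda-\varepsilon$, so the two matrices can be diagonalized there simultaneously by a congruence. The finite eigenvalues of $\sA_Q\su=\lambda\sP_Q\su$ on this complement are therefore real, and $\nu(\sA_Q-\lambda\sP_Q)$ is the number of those smaller than $\lambda$. We merge them over $Q\in\mathcal Q_s$, with multiplicities, into a list $\gamma^{(s)}_1\le\gamma^{(s)}_2\le\cdots$ and define
\[
(\gamma_{\min})_j=\max_{s}\gamma_j^{(s)},\qquad j=1,\dots,N.
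\]
If $\gamma'_{\min}$ is obtained in the same way from $-\sA$, we put $(\gamma_{\max})_j=-(\gamma'_{\min})_{N+1-j}$.

\begin{lem}\label{guar}
For all $R\ge2$ and $\varepsilon>0$ each list has at least $N$ entries, and
\[
(\gamma_{\min})_j\le\lambda_j\le(\gamma_{\max})_j,\qquad j=1,\dots,N.
\]
\end{lem}
\begin{proof}
If $\lambda>\lambda_j$, then $j\le\nu(\sA-\lambda\sP)\le\sum_{Q\in\mathcal Q_s}\nu(\sA_Q-\lambda\sP_Q)$. Hence $\gamma_j^{(s)}$ exists and is smaller than $\lambda$. The upper bounds follow by changing the sign of $\sA$.
\end{proof}

\subsection{Positivity of weighted local matrices}

In this part $\Lambda=1$, $|\mu|\le1$ and $\sM_k=\sA_k-\mu\sP_k$, $\sM=\sum_k\sM_k$. By (A2),
\[
\sM_k=\sG_k^T\mathsf m_k\sG_k\qquad\text{with symmetric }\mathsf m_k,\quad\|\mathsf m_k\|\le2C_0 .
\]
A cube $Q$ is \emph{good} if $\sM\qf{\sz}\ge0$ for all vectors $\sz$ supported on the nodes in $Q$. Otherwise it is \emph{bad}. We shall show that on a large good cube $\sM$ remains almost nonnegative when its contributions are multiplied by a slowly varying weight.

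A \emph{cut-off of scale $\rho$} is a function $\zeta:\R^d\to[0,1]$ whose Lipschitz constant is at most an absolute constant times $1/\rho$. For example, $\chi_Q$ is a cut-off of scale $\ell$. We say that $\zeta$ is \emph{carried} by a cube $Q$ if $\dist(x,\R^d\setminus Q)>1$ whenever $\zeta(x)\ne0$. For a real or complex vector $\sz$ let $(\zeta\sz)_j=\zeta(x_j)\sz_j$. For both types of contributions,
\begin{equation}\label{leib}
\sG_k(\zeta\sz)=\zeta(y_k)\sG_k\sz+\mathsf r_k,\qquad
\mathsf r_k=\bigl((\zeta(x_j)-\zeta(y_k))\sz_j\bigr)_{j\in D_k}.
\end{equation}
If $\zeta$ has scale $\rho$ and is carried by $Q$, then $\|\mathsf r\|_2\le C\rho^{-1}\|\sz\|_{2,Q}$, and so
\begin{equation}\label{cut}
\bigl|\sM\qf{\zeta\sz}-\sM[\zeta^2]\qf{\sz}\bigr|\le
C\rho^{-1}\|\sG\sz\|_{2,Q}\|\sz\|_{2,Q}+C\rho^{-2}\|\sz\|_{2,Q}^2 .
\end{equation}

We also need an extension. Let $Q$ have side $\rho\ge C_0$, and let $\eta$ be a cut-off of scale $\rho$ which equals one on $\frac43Q$ and is carried by $\frac32Q$. By~\eqref{leib} and~\eqref{poinc}, the vector $\widetilde\su=\eta\,(\su-c_{\frac32Q}(\su))$, which depends linearly on $\su$, satisfies
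\begin{equation}\label{ext}
\sG_k\widetilde\su=\sG_k\su\quad\text{for }y_k\in\tfrac54Q,\qquad
\|\sG\widetilde\su\|_2\le C\|\sG\su\|_{2,3Q}.
\end{equation}

The next lemma is the step which uses that the unknown is a real scalar.

\begin{lem}\label{fold}
Let $Q$ be a good cube of side $r\ge C_0$, and let $\zeta$ be a cut-off of scale $r$ carried by $Q$. Then
\[
\sM[\zeta^2]\qf{\sv}\ge-Cr^{-1/6}\|\sG\sv\|_{3/2}\|\sG\sv\|_3,\qquad \sv\in\R^N.
\]
\end{lem}
\begin{proof}
Let $\sv\ne0$, $a=\|\sG\sv\|_{3/2}$, $b=\|\sG\sv\|_3$ and $\sigma=r^{1/3}b^2/a$. The function $\Psi(t)=\sigma({\rm e}^{\ii t/\sigma}-1)$ satisfies
\[
|\Psi(t)|\le\min\{|t|,2\sigma\},\qquad |\Psi(t)-\ii t|\le\frac{t^2}{2\sigma},\qquad
\Psi(t)-\Psi(t')={\rm e}^{\ii t'/\sigma}\Psi(t-t').
\]
Put $\sz_j=\Psi(\sv_j-c_Q(\sv))$. For $y_k\in Q$, the vector $\sG_k\sz$ is a unimodular multiple of $\Psi(\sG_k\sv)$, where $\Psi$ acts entry-wise. For an interior contribution this is the last identity above, and for a boundary one it holds because $c_Q=0$. Hence
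\[
|\sG_k\sz|\le|\sG_k\sv|,\qquad |\sM_k\qf{\sz}-\sM_k\qf{\sv}|\le C|\sG_k\sv|^3/\sigma,\qquad y_k\in Q.
\]
It follows that
\[
|\sM[\zeta^2]\qf{\sz}-\sM[\zeta^2]\qf{\sv}|\le Cb^3/\sigma=Cr^{-1/3}ab,\qquad
\|\sG\sz\|_{2,Q}^2\le\|\sG\sv\|_2^2\le ab .
\]
By~\eqref{poinc},
\[
\|\sz\|_{2,Q}^2\le(2\sigma)^{1/2}\|\sv-c_Q(\sv)\|_{3/2,Q}^{3/2}\le C\sigma^{1/2}(ra)^{3/2}=Cr^{5/3}ab .
\]
The right-hand side of~\eqref{cut} is thus at most $Cr^{-1/6}ab$. Since $Q$ is good and $\sM$ is real symmetric, $\sM\qf{\zeta\sz}=\sM\qf{\zeta\,{\rm Re}\,\sz}+\sM\qf{\zeta\,{\rm Im}\,\sz}\ge0$, and the statement follows.
\end{proof}

The product $\|\sG\sv\|_{3/2}\|\sG\sv\|_3$ can be much larger than the energy $\|\sG\sv\|_2^2$. To deal with this, we sort the contributions into levels that interact only weakly.

\begin{lem}\label{levels}
For any numbers $f_k>0$ there are integers $t_k$ such that
\begin{equation}\label{lev}
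2^{t_k}\ge f_k,\qquad \sum_k8^{t_k}\le C\sum_kf_k^3,\qquad
\sum_k2^{t_k}\bigl(|(\Pi\sg)_k|^2+|(\Pi^T\sg)_k|^2\bigr)\le C\sum_k2^{t_k}|\sg_k|^2
\end{equation}
for all fields $\sg$. Further, let $K>0$ and let real functions $h_i$ satisfy
\[
\sum_ih_i(t)^2=1,\qquad \sum_i(h_i(t)-h_i(t'))^2\le4(t-t')^2/K^2 .
\]
Put $(\sH_i\sg)_k=h_i(t_k)\sg_k$. Then for every function $\zeta$ with values in $[0,1]$, the matrix $\sT_\zeta=\Pi^T{\rm diag}(\zeta(y_k)^2\mathsf m_k)\Pi$ satisfies, in the spectral norm,
\begin{equation}\label{ims}
\Bigl\|\sT_\zeta-\sum_i\sH_i\sT_\zeta\sH_i\Bigr\|\le CK^{-2}.
\end{equation}
\end{lem}
\begin{proof}
By (A4) and duality, $\Pi$ and $\Pi^T$ are bounded in $\|\cdot\|_3$. Let $\sg^1,\dots,\sg^q$ be fields, and let $\xi_i$ be independent standard Gaussian variables. The expectation of $|\sum_i\xi_i\sg^i_k|^3$ is comparable with $(\sum_i|\sg_k^i|^2)^{3/2}$, with absolute constants. Applying $\Pi$ and $\Pi^T$ to $\sum_i\xi_i\sg^i$, we get the Marcinkiewicz-Zygmund inequality
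\begin{equation}\label{MZ}
\Bigl\|\Bigl(\sum_i|(\Pi\sg^i)_k|^2+|(\Pi^T\sg^i)_k|^2\Bigr)_k\Bigr\|_{3/2}\le
C_2\Bigl\|\Bigl(\sum_i|\sg^i_k|^2\Bigr)_k\Bigr\|_{3/2}.
\end{equation}
Given a sequence $f\ge0$, consider
\[
\Phi(\mathsf Z,f')=\sum_{i,k}\Bigl(f_k|(\Pi\sg^i)_k|^2+f_k|(\Pi^T\sg^i)_k|^2-C_2f'_k|\sg^i_k|^2\Bigr).
\]
Here $\mathsf Z=\sum_i\sg^i(\sg^i)^T$ runs over the s.p.s.d.\ matrices of trace one, and $f'$ over the nonnegative sequences with $\|f'\|_3\le\|f\|_3$. Both sets are compact and convex, and $\Phi$ is affine in each variable. By~\eqref{MZ} and the duality of $\ell^3$ and $\ell^{3/2}$, we have $\min_{f'}\Phi(\mathsf Z,f')\le0$ for every $\mathsf Z$. The minimax theorem gives a single $f'$ with $\Phi(\mathsf Z,f')\le0$ for all $\mathsf Z$.

Let $f^{(0)}=f$, $f^{(n+1)}=(f^{(n)})'$ and $F=\sum_{n\ge0}2^{-n}f^{(n)}$. Then $F\ge f$, $\|F\|_3\le2\|f\|_3$, and
\[
\sum_kF_k\bigl(|(\Pi\sg)_k|^2+|(\Pi^T\sg)_k|^2\bigr)\le2C_2\sum_kF_k|\sg_k|^2 .
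\]
Thus $t_k=\lceil\log_2F_k\rceil$ satisfies~\eqref{lev}.

Let $\sE_t$ be the coordinate projection onto the blocks with $t_k=t$. By~\eqref{lev}, $\sT_\zeta$ is bounded in the norm with the weights $2^{t_k}$, whence $\|\sE_t\sT_\zeta\sE_{t'}\|\le C2^{(t'-t)/2}$. As $\sT_\zeta$ is symmetric, this norm is at most $C2^{-|t-t'|/2}$. Finally,
\[
\sT_\zeta-\sum_i\sH_i\sT_\zeta\sH_i=\frac12\sum_{t,t'}\sum_i(h_i(t)-h_i(t'))^2\,\sE_t\sT_\zeta\sE_{t'},
\]
and the Schur test bounds the norm of this matrix by $CK^{-2}\sum_{n\ge1}n^22^{-n/2}$.
\end{proof}

Observe that $\sT_\zeta\qf{\sg}=\sM[\zeta^2]\qf{\sS\sg}$ for every field $\sg$. In particular, $\sT_\zeta\qf{\sG\su}=\sM[\zeta^2]\qf{\su}$.

\begin{lem}\label{garding}
Under the assumptions of Lemma~\ref{fold},
\[
\sM[\zeta^2]\qf{\su}\ge-\frac{C}{\log^2r}\,\|\sG\su\|_{2,3Q}^2,\qquad\su\in\R^N.
\]
\end{lem}
\begin{proof}
In view of~\eqref{ext}, it suffices to prove the inequality with $\|\sG\su\|_2$ on the right. Let $\sg=\sG\su\ne0$. Choose $f_k>0$ with $f_k^3\ge|\sg_k|^2$ and $\sum_kf_k^3\le2\|\sg\|_2^2$. Lemma~\ref{levels} gives levels with
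\[
|\sg_k|^2\le8^{t_k},\qquad \sum_k8^{t_k}\le C\|\sg\|_2^2 .
\]
For $i\in\mathbb Z$ let $h_i(t)=\cos\frac\pi2(t/K-i)$ if $|t-iK|<K$, and $h_i(t)=0$ otherwise. The curve $t\mapsto(h_i(t))_i$ moves on the unit sphere with the speed $\pi/(2K)$, so these functions are admissible. The field $\sH_i\sg$ is supported in $J_i=\{k;\ |t_k-iK|<K\}$, and therefore
\[
\|\sH_i\sg\|_{3/2}\|\sH_i\sg\|_3\le\#J_i\cdot8^{iK+K}\le64^K\sum_{k\in J_i}8^{t_k}.
\]
Every $k$ belongs to at most two sets $J_i$. We apply Lemma~\ref{fold} to the vectors $\sS\sH_i\sg$ and use (A4) and~\eqref{ims}. This gives
\[
\sM[\zeta^2]\qf{\su}=\sT_\zeta\qf{\sg}\ge\sum_i\sT_\zeta\qf{\sH_i\sg}-CK^{-2}\|\sg\|_2^2
\ge-C\bigl(64^Kr^{-1/6}+K^{-2}\bigr)\|\sg\|_2^2 .
\]
The choice $64^K=r^{1/12}$ completes the proof.
\end{proof}

We shall sum this inequality over a cover. Given $r\ge C_0$, tile $\R^d$ by cubes of side $r/2$, and let $\mathcal U_r$ consist of their doubles. Construction~\eqref{pou}, with $r/8$ in place of $\ell$, gives cut-offs $\xi_U$ of scale $r$ carried by $U\in\mathcal U_r$, with $\sum_U\xi_U^2=1$. The cubes $3U$ have a bounded overlap. Let $I_{\rm bad}$ be the set of those $k$ for which $y_k$ lies in a bad cube of $\mathcal U_r$. If $\chi$ is any cut-off of scale at least $r$, we apply Lemma~\ref{garding} to $\zeta=\chi\xi_U$ for all good $U$ and obtain
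\begin{equation}\label{summed}
\sM[\chi^2]\qf{\su}\ge-\frac{C}{\log^2r}\|\sG\su\|_2^2-C\sum_{k\in I_{\rm bad}}|\sG_k\su|^2 .
\end{equation}
The family $\mathcal U_r$ splits into $3^d$ classes of cubes with mutual distances greater than one. Vectors supported in different cubes of one class are $\sM$-orthogonal. Hence each class contains at most $\nu(\sM)$ bad cubes, and
\begin{equation}\label{nbad}
\#I_{\rm bad}\le Cr^d\,\nu(\sM).
\end{equation}

\subsection{Accuracy of the bounds}

\begin{thm}\label{main}
Assume {\rm(A1)--(A4)}. There is a constant $C_1$, depending only on $C_0$, with the following property. Let $R\ge2$, $\varepsilon\ge C_1\Lambda/\log^2R$ and $j'=\lceil j/(1+R^{-1/10})\rceil$. Then for $j=1,\dots,N$,
\[
\lambda_{j'}-\varepsilon\le(\gamma_{\min})_j\le\lambda_j,\qquad
\lambda_{N+1-j}\le(\gamma_{\max})_{N+1-j}\le\lambda_{N+1-j'}+\varepsilon .
\]
If $j\le R^{1/10}$, then $j'=j$.
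\end{thm}
\begin{proof}
By Lemma~\ref{guar}, symmetry and scaling, we only have to prove the first inequality for $\Lambda=1$. We claim that for every $|\mu|\le1$ and $\sM=\sA-\mu\sP$ there is a shift $s$ with
\begin{equation}\label{count}
\sum_{Q\in\mathcal Q_s}\nu\bigl(\sM[\chi_Q^2]+\varepsilon\sP[w_Q]\bigr)\le(1+R^{-1/10})\,\nu(\sM).
\end{equation}
For $\mu=\lambda_{j'}$ we have $\nu(\sM)\le j'-1$, so the right-hand side is smaller than $j$. By~\eqref{pencil}, this means that $\gamma^{(s)}_j\ge\lambda_{j'}-\varepsilon$, as required.

If $\varepsilon\ge2\cdot3^d$, the left-hand side of~\eqref{count} is zero. After enlarging $C_1$, we may thus assume that $R$ exceeds any given constant depending on $C_0$. Put
\[
r=R^{1/100},\qquad\delta=1/\log^2R,\qquad \sT_Q=\sT_{\chi_Q}.
\]
Then $C_0\le r\le\ell\le R/8$.

\emph{Step 1: passing to fields.} The function $\chi_Q$ vanishes outside $\frac54Q$. By~\eqref{ext} and (A2),
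\[
\bigl(\sM[\chi_Q^2]+\varepsilon\sP[w_Q]\bigr)\qf{\su}\ge(\sT_Q+C^{-1}\varepsilon\sI)\qf{\sG\widetilde\su}.
\]
As $\sG\widetilde\su$ is linear in $\su$, it suffices to prove~\eqref{count} with the terms $\nu(\sT_Q+C_3\delta\sI)$ on the left, for some constant $C_3$. If $I_{\rm bad}$ is empty, these terms vanish by~\eqref{summed} and (A4). So let $I_{\rm bad}\ne\emptyset$.

\emph{Step 2: restriction to a set of controlled size.} Choose $f_k>0$ with $f_k=1$ on $I_{\rm bad}$ and $\sum_kf_k^3\le2\,\#I_{\rm bad}$, and take the levels $t_k$ from Lemma~\ref{levels}. They depend neither on $s$ nor on $Q$, and $t_k\ge0$ on $I_{\rm bad}$. Define $K$ by $64^K=r$. Let $\vartheta(t)$ be zero for $t\le-2K$, equal to $\pi/2$ for $t\ge-K$, and linear in between. Put $h_1=\sin\vartheta$ and $h_2=\cos\vartheta$.

The fields $\sH_1\sg$ are supported in $I_+=\{k;\ t_k>-2K\}$. By~\eqref{lev} and~\eqref{nbad},
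\begin{equation}\label{nplus}
\#I_+\le64^K\sum_k8^{t_k}\le Cr^4\,\nu(\sM).
\end{equation}
The fields $\sH_2\sg$ are supported on levels below $-K$, so~\eqref{lev} gives
\[
\sum_{k\in I_{\rm bad}}|(\Pi\sH_2\sg)_k|^2\le\sum_k2^{t_k}|(\Pi\sH_2\sg)_k|^2\le C2^{-K}\|\sg\|_2^2\le C\delta\|\sg\|_2^2 .
\]
By~\eqref{summed} with $\su=\sS\sH_2\sg$, we get $\sH_2\sT_Q\sH_2\ge-C\delta\sI$. Since $K^{-2}\le C\delta$, estimate~\eqref{ims} yields
\begin{equation}\label{H1}
\sT_Q\ge\sH_1\sT_Q\sH_1-C\delta\sI .
\end{equation}

\emph{Step 3: comparison with disjoint Dirichlet problems.} Let $\eta_Q$ be a cut-off of scale $\ell$, carried by $Q$ and equal to one at the points of $Q$ whose distance from $\partial Q$ is at least $\ell$. It differs from $\chi_Q$ only in the layer $Z_Q=\{x;\ \dist(x,\partial Q)<\ell\}$. Put $\sV_Q\sv=\eta_Q\,(\sv-c_Q(\sv))$. By~\eqref{cut} and Young's inequality,
\begin{equation}\label{dir}
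\sM[\chi_Q^2]\qf{\sv}\ge\sM\qf{\sV_Q\sv}-\delta\|\sG\sv\|_2^2-\mathcal E_Q(\sv),
\end{equation}
with the nonnegative quadratic form
\[
\mathcal E_Q(\sv)=C\|\sG\sv\|_{2,Z_Q}^2+C\delta^{-1}\ell^{-2}\|\sv-c_Q(\sv)\|_{2,Q}^2 .
\]
For different cubes of one tiling, no $D_k$ meets the supports of both functions $\eta_Q$. The ranges of the maps $\sV_Q$ are therefore $\sM$-orthogonal, and the numbers $n_Q=\nu(\sV_Q^T\sM\sV_Q)$ satisfy
\begin{equation}\label{nQ}
\sum_{Q\in\mathcal Q_s}n_Q\le\nu(\sM).
\end{equation}
We insert $\sv=\sS\sH_1\sg$ in~\eqref{dir} and use~\eqref{H1} and (A4). For a suitable $C_3$ we obtain
\[
(\sT_Q+C_3\delta\sI)\qf{\sg}\ge\sM\qf{\sV_Q\sS\sH_1\sg}+\bigl(\delta\|\sg\|_2^2-\mathcal E_Q(\sS\sH_1\sg)\bigr).
\]
The first form on the right has at most $n_Q$ negative eigenvalues. For the second one, the number of negative eigenvalues is at most $\delta^{-1}$ times the trace of the form $\sg\mapsto\mathcal E_Q(\sS\sH_1\sg)$. Hence
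\begin{equation}\label{trace}
\nu(\sT_Q+C_3\delta\sI)\le n_Q+\delta^{-1}\sum_{\se}\mathcal E_Q(\sS\se),
\end{equation}
where $\se$ runs over the coordinate unit fields supported in $I_+$. There are at most $C\,\#I_+$ of them.

\emph{Step 4: averaging over the shifts.} Let $\sv=\sS\se$ for such a unit field. By (A4), $\|\sG\sv\|_2\le C_0$ and $\|\sG\sv\|_{3/2}\le C_0$. For each $s$, assumption (A3) and $d\ge2$ give
\[
\sum_{Q\in\mathcal Q_s}\|\sv-c_Q(\sv)\|_{2,Q}^2\le CR^{4/3}\Bigl(\sum_{Q\in\mathcal Q_s}\|\sG\sv\|_{3/2,2Q}^{3/2}\Bigr)^{4/3}\le CR^{4/3}.
\]
The face hyperplanes of all the tilings together have spacing $\ell$ in each direction, and each of them belongs to one tiling only. So a point lies in $Z_Q$ for a bounded number of pairs $(s,Q)$. Since $\ell\ge R^{3/4}/2$,
\[
\frac1{N_{\rm sh}}\sum_s\sum_{Q\in\mathcal Q_s}\mathcal E_Q(\sv)\le\frac{C}{N_{\rm sh}}+\frac{CR^{4/3}}{\delta\ell^2}\le C\delta^{-1}R^{-1/6}.
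\]
Combining this with \eqref{nplus}, \eqref{nQ} and~\eqref{trace}, we find a shift $s$ for which
\[
\sum_{Q\in\mathcal Q_s}\nu(\sT_Q+C_3\delta\sI)\le\bigl(1+CR^{1/25-1/6}\log^4R\bigr)\nu(\sM).
\]
As $\frac16-\frac1{25}>\frac1{10}$, this proves~\eqref{count} for large $R$. The last assertion of the theorem holds because $j'=j$ whenever $(j-1)R^{-1/10}<1$.
\end{proof}

We say that a matrix has \emph{width} at most $\rho$ if the nodes of its nonzero rows and columns form a set of diameter at most $\rho$.

\begin{cor}\label{split}
Assume {\rm(A1)--(A4)}, and let $R\ge2$ and $\varepsilon=C_1\Lambda/\log^2R$.
\begin{itemize}
\item[\rm(a)] There are splittings $\sA=\sum_b\widetilde\sA_b$ and $\sP=\sum_b\widetilde\sP_b$ with s.p.s.d.\ matrices $\widetilde\sP_b$ of width at most $3R+2$, in which every $\widetilde\sA_b$ equals $(\lambda_1-\varepsilon)\widetilde\sP_b$ or $(\lambda_N+\varepsilon)\widetilde\sP_b$.
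\item[\rm(b)] Some nonzero vector $\su$ supported in a cube of side $R$ satisfies $\sA\qf{\su}\le(\lambda_1+C\varepsilon)\sP\qf{\su}$. The analogous statement holds for $\lambda_N$.
\end{itemize}
\end{cor}
\begin{proof}
(a) Let $\alpha=\lambda_1-\varepsilon$ and $\beta=\lambda_N+\varepsilon$. By Theorem~\ref{main} with $j=1$, both
\[
\sP'=\frac{\sA-\alpha\sP}{\beta-\alpha}\qquad\text{and}\qquad\sP''=\frac{\beta\sP-\sA}{\beta-\alpha}
\]
are sums of s.p.s.d.\ matrices of width at most $3R+2$. We have $\sP=\sP'+\sP''$ and $\sA=\beta\sP'+\alpha\sP''$.

(b) We may assume $\Lambda=1$ and $R\ge C_0$. Let $\mu$ be the smallest Rayleigh quotient of the vectors in question. Then all cubes of side $R$ are good for $\sM=\sA-\mu\sP$. Inequality~\eqref{summed} with $r=R$ and $\chi=1$ gives $\lambda_1\ge\mu-C/\log^2R$.
\end{proof}

\begin{remark}\label{remsplit}
Part (a) does not require local matrices $\sA_k$ to be given. Let $\sP$ and the mesh be as above. Let $\sA$ be any s.p.d.\ matrix such that $\sA_{ij}\ne0$ only if $i$ and $j$ lie in a common $D_k$, and whose row sums vanish except at the DOFs of boundary contributions. Then
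\[
\sA\qf{\su}=-\sum_{i<j}\sA_{ij}(\su_i-\su_j)^2+\sum_i\Bigl(\sum_j\sA_{ij}\Bigr)\su_i^2 .
\]
Distributing these terms among the contributions, we obtain (A2) with $\Lambda\le C\max_i\sA_{ii}\le C\lambda_N$. Now choose $R$ so that $\varepsilon\le\lambda_1/2$. Then $\sA$ and $\sP$ split into pairs of s.p.s.d.\ matrices with equal kernels and of width at most $\exp(C\sqrt{\lambda_N/\lambda_1})$.
\end{remark}

\section{Preconditioned Galerkin and discontinuous Galerkin methods and diffusion problem}\label{secDG}

We now apply the previous section to the problem
\begin{equation}\label{model}
-\nabla\cdot(a\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
where $\Omega\subset\R^d$, $d\in\{2,3\}$, is a bounded Lipschitz polygon or polyhedron. The tensor $a$ is symmetric and bounded, and the reference tensor $a_{\rm p}$ is bounded and uniformly s.p.d. The mesh is simplicial, conforming, shape regular and quasi-uniform, with the maximal diameter $h$. We use Lagrange nodal bases of a fixed degree, at least one.

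For the Galerkin method the boundary nodes are eliminated. The contributions belong to the elements $\tau_k$ that contain a DOF, and $\sA_k\qf{\su}=\int_{\tau_k}a\nabla u\cdot\nabla u\,\dd x$. The set $D_k$ consists of the DOFs of $\tau_k$. The contribution is a boundary one if a node of $\tau_k$ has been eliminated.

For the SIPG method we take element-wise constant $a$ and $a_{\rm p}$ and use the splitting of~\cite{GLPVZ}. The contributions belong to the edges (faces) $e_k$. With $T_k$ denoting the union of the one or two adjacent elements, and with the usual jumps and averages,
\[
\sA_k\qf{\su}=\frac1{d+1}\int_{T_k}a\nabla u\cdot\nabla u\,\dd x
-2\int_{e_k}\{\!\{a\nabla u\}\!\}\cdot\llbracket u\rrbracket\,\dd s+\int_{e_k}\sigma|\llbracket u\rrbracket|^2\,\dd s ,
\]
where the gradient is taken element-wise. The set $D_k$ consists of the DOFs of the adjacent elements, and the contribution is a boundary one if $e_k\subset\partial\Omega$.

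In both cases $\sP_k$ is built in the same way from the reference data. The reference penalty satisfies $\sigma_0\le h\sigma_{\rm p}\le\sigma_1$. Here $\sigma_0$ is so large that the inverse trace inequality and Young's inequality make $\sP_k\qf{\su}$ uniformly equivalent to $\int_{T_k}|\nabla u|^2+h^{-1}\int_{e_k}|\llbracket u\rrbracket|^2$. No lower bound is imposed on the penalty $\sigma$ of the original problem.

\begin{thm}\label{FE}
Take $2h$ as the unit of length, which multiplies all matrices by a common factor. Then both discretizations satisfy {\rm(A1)--(A4)}, with $C_0\le C$ and
\[
\Lambda\le C\bigl(\|a\|_{L^\infty}+\|h\sigma\|_{L^\infty}\bigr),
\]
where the last term is absent for the Galerkin method. The constant $C$ depends only on $\Omega$, the degree, the constants of shape regularity and quasi-uniformity, and the bounds to the reference data. Thus Theorem~\ref{main} and Corollary~\ref{split} hold uniformly in $h$.
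\end{thm}
\begin{proof}
Assumption (A1) is clear, and (A2) follows from the equivalence of norms on spaces of polynomials. For (A3) and (A4) we compare vectors with Sobolev functions, which we extend by zero outside $\Omega$. Since $\Omega$ is bounded and Lipschitz, a fixed fraction of every cube centred on $\partial\Omega$ lies outside $\Omega$. This property does not depend on the unit of length.

For every interior vertex $z$ choose one DOF located at $z$. Let $\mathcal I\su$ be the continuous element-wise linear function that takes the value of this DOF at $z$ and vanishes at the boundary vertices. Conversely, let $(\mathcal J\varphi)_j$ be the mean of a function $\varphi$ over the unit cube centred at $x_j$. Poincar\'e's inequality on the cube of side $4$ centred at $y_k$ gives, after summation over $k$,
\begin{equation}\label{GJ}
\|\sG\mathcal J\varphi\|_p\le C\|\nabla\varphi\|_{L^p},\qquad\varphi\in W_0^{1,p}(\Omega),\quad p=\tfrac32,2,3 .
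\end{equation}
For boundary contributions we have used that $\varphi$ vanishes on a fixed fraction of that cube.

Call a linear functional of $\su$ \emph{local at $x$} if it is a combination, with bounded coefficients, of the entries of those $\sG_k\su$ for which $\dist(y_k,x)\le C$. Let $j$ be a DOF and $z$ a vertex of the same element. Then $\su_j-\mathcal I\su(z)$ is local at $z$. For the Galerkin method this is immediate. For SIPG, the boundedly many elements containing $z$ are connected through faces containing $z$, and if $z\in\partial\Omega$, one of them has a boundary face containing $z$. A telescoping sum along such a chain proves the assertion.

Consequently, the gradient of $\mathcal I\su$ on each element is local. By integration along segments, so is $(\mathcal J\mathcal I\su)_j-\mathcal I\su(z)$, and hence also $(\su-\mathcal J\mathcal I\su)_j$. Applying the same linear combinations to arbitrary fields, we obtain linear maps $F_1$ and $F_2$ with
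\begin{equation}\label{F12}
F_1\sG\su=\nabla\mathcal I\su,\qquad F_2\sG\su=\su-\mathcal J\mathcal I\su .
\end{equation}
They couple only points at a bounded distance and are bounded from $\ell^p$ to $L^p(\Omega)^d$ and to $\ell^p$, respectively.

Let $Q$ be a cube of side $\rho\ge C_0$, with $C_0$ large, and let $Q'=\frac32Q$. If $Q$ contains the point $y_k$ of a boundary contribution, then $\mathcal I\su$ vanishes on a fixed fraction of $Q'$, and we put $c_Q=0$. Otherwise, let $c_Q(\su)$ be the mean of $\mathcal I\su$ over $Q'$. In both cases the Sobolev-Poincar\'e inequality and~\eqref{F12} give
\begin{align*}
\|\mathcal J\mathcal I\su-c_Q(\su)\|_{2,Q}&\le C\|\mathcal I\su-c_Q(\su)\|_{L^2(Q')}\\
&\le C\rho^{1-d/6}\|\nabla\mathcal I\su\|_{L^{3/2}(Q')}\le C\rho^{1-d/6}\|\sG\su\|_{3/2,2Q}.
\end{align*}
Also $\|\su-\mathcal J\mathcal I\su\|_{2,Q}\le C\|\sG\su\|_{2,2Q}\le C\|\sG\su\|_{3/2,2Q}$. This proves (A3).

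For (A4), consider first the unscaled domain and a ball $\mathcal B\supset\overline\Omega$. Let $\mathcal Ng=\Delta^{-1}\nabla\cdot g$ be defined by the Newton potential in $\R^d$. By the Calder\'on-Zygmund theorem, $\mathcal N$ is bounded from $L^p(\Omega)^d$ to $W^{1,p}(\mathcal B)$ for $1<p<\infty$. Moreover, $\mathcal N\nabla\varphi=\varphi$ for $\varphi\in W_0^{1,p}(\Omega)$. Let $\mathcal X$ be Stein's extension operator from the Lipschitz set $\mathcal B\setminus\overline\Omega$, which is bounded on $W^{1,p}$ for all these $p$. For both facts see~\cite[Chapters II, III and VI]{Stein}. The function
\[
\mathcal Sg=\mathcal Ng-\mathcal X\bigl((\mathcal Ng)|_{\mathcal B\setminus\overline\Omega}\bigr)
\]
vanishes in $\mathcal B\setminus\overline\Omega$ and hence belongs to $W_0^{1,p}(\Omega)$. We have $\mathcal S\nabla\varphi=\varphi$ and $\|\nabla\mathcal Sg\|_{L^p}\le C\|g\|_{L^p}$. Both properties are preserved when $\mathcal S$ is transferred to the scaled domain. By~\eqref{GJ} and~\eqref{F12}, the map $\sS=\mathcal J\mathcal SF_1+F_2$ satisfies (A4).
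\end{proof}

The computation can be summarized as follows.

\medskip
{\bf Algorithm~1.} (Bounds $\gamma_{\min},\gamma_{\max}\in\R^N$ for given $R\ge2$ and $\varepsilon>0$.)
\begin{itemize}
\item[1.] For $s=1,\dots,N_{\rm sh}$ and every $Q\in\mathcal Q_s$ with $\sP_Q\ne0$, assemble the matrices~\eqref{patch}, remove their common kernel, and compute the finite eigenvalues of $\sA_Q\su=\lambda\sP_Q\su$.
\item[2.] For every $s$, sort all these eigenvalues in increasing order and keep the first $N$.
\item[3.] Take the entry-wise maximum over $s$ to obtain $\gamma_{\min}$.
\item[4.] Repeat with $-\sA$, change the signs and reverse the order to obtain $\gamma_{\max}$.
\end{itemize}
For a fixed $R$, the algorithm solves $O(N)$ independent problems of size $O(R^d)$. Its output is guaranteed for all values of the parameters. The constant $C_1$ enters only the estimate of accuracy.

\begin{remark}
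Suppose that bounded nonnegative reaction coefficients $c$ and $c_{\rm p}$ with $c_1c_{\rm p}\le c\le c_2c_{\rm p}$ are added, and let Algorithm~1 be applied to the diffusion parts. The spectrum of the full problem lies between $\min\{(\gamma_{\min})_1,c_1\}$ and $\max\{(\gamma_{\max})_N,c_2\}$. On the vectors from Corollary~\ref{split}(b), the reaction terms have relative size $O(h^2)$ for fixed $R$, by Friedrichs' inequality. If $[c_1,c_2]\subset[\lambda_1,\lambda_N]$ and $\varepsilon=C_1\Lambda/\log^2R$, both extreme bounds are therefore accurate up to $C\varepsilon+O(h^2)$.
\end{remark}

We next show that the logarithm cannot be avoided. Any splitting with $\widetilde\sA_b\ge\gamma\widetilde\sP_b$ for all $b$ expresses $\sA-\gamma\sP$ as a sum of local s.p.s.d.\ matrices. This covers the lower bounds to $\lambda_1$ from~\cite{LPZ,PL,GLPVZ} and from Algorithm~1. We test such sums against a matrix whose local principal submatrices are s.p.s.d., a duality known from~\cite{AHMR}. The coefficient is a variant of Kellogg's checkerboard~\cite{Kellogg}.

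Let $L$ be an integer and $\Omega=(-L,L)^2$. We divide $\Omega$ into unit squares (pixels), cut each of them along a diagonal, and use continuous linear elements and $a_{\rm p}=I$. Widths are now measured in pixels.

\begin{thm}\label{sharp}
There is $c>0$ such that for every sufficiently large integer $R$, and every $L$ sufficiently large in terms of $R$, some pixel-wise constant scalar coefficient $\frac12\le a\le2$ has the following property. If $\sA-\gamma\sP$ is a sum of s.p.s.d.\ matrices of width at most $R$, then
\[
\gamma\le\lambda_1-\frac{c}{\log^2R}.
\]
\end{thm}
\begin{proof}
In this proof all constants are absolute. Let $\rho=R^6$, $L>12\rho$ and $\delta=c_0/\log\rho\le\frac12$, with $c_0$ to be chosen. Consider the quadrants
\[
W_-=\{x_1\le0,\ x_2\le1\},\qquad W_+=\{x_1\ge1,\ x_2\ge0\}.
\]
Put $a=2$ on $W_-\cup W_+\cup\{|x|_\infty\ge4\rho\}$, $a=1-\delta$ on the pixel $[0,1]^2$, and $a=1$ elsewhere. We index vectors by the nodes. Then
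\[
(\sA-\sP)\qf{\su}=\sum_{e=xy}\kappa_e(\su_x-\su_y)^2,
\]
where $e$ runs over the horizontal and vertical edges not contained in $\partial\Omega$, and $\kappa_e$ is the mean of $a-1$ over the two adjacent pixels. The two horizontal sides of $[0,1]^2$ have $\kappa_e=-\delta/2$. All sides of pixels with $a=2$ have $\kappa_e\ge\frac14$, and the remaining edges have $\kappa_e=0$.

\emph{The true eigenvalue.} The closed squares
\[
[-8\rho,0]\times[1-8\rho,1],\quad [-4\rho,4\rho]\times[-12\rho,-4\rho],\quad
[4\rho,12\rho]\times[-4\rho,4\rho],\quad [1,1+8\rho]\times[0,8\rho]
\]
consist of pixels with $a=2$, and consecutive ones share a node. This chain joins the end points of each negative edge. By the discrete Sobolev inequality~\cite[Section 4.9]{BS}, on each of these squares the squared oscillation of a finite element function is at most $C\log\rho$ times its Dirichlet integral. For both negative edges we thus have
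\[
(\su_x-\su_y)^2\le C\log\rho\sum_{e=x'y',\ \kappa_e>0}\kappa_e(\su_{x'}-\su_{y'})^2 .
\]
If $c_0$ is small, it follows that $\sA\ge\sP$, that is, $\lambda_1\ge1$.

\emph{The test matrix.} Let $d_\pm(x)=\dist(x,W_\pm)$ and $v=(d_--d_+)/(d_-+d_+)$. Then $|v|\le1$ and $v=\pm1$ on $W_\pm$. Since $d_-+d_+\ge\max\{1,|x|_\infty-1\}$, we have $|\nabla v|\le C/(1+|x|_\infty)$. Put
\[
\zeta(x)=\min\Bigl\{1,\Bigl(2-\frac{|x|_\infty}{\rho}\Bigr)_+\Bigr\},\qquad
\varphi(x)=\min\Bigl\{1,\frac{\log(L/|x|_\infty)}{\log(L/(3\rho))}\Bigr\}.
\]
Let $\mathsf D$ be the diagonal projection onto the nodes with $|x|_\infty\le3\rho$, and define
\[
\Gamma_{xy}=-\tfrac12\zeta(x)\zeta(y)(v(x)-v(y))^2+\eta\,\mathsf D_{xy}+t\,\varphi(x)\varphi(y),
\]
where $\eta=C_4R^5/\rho^3$ and $t=(R+1)^2/(2\eta)$. We claim that, for $C_4$ large, the principal submatrix of $\Gamma$ on any node set $D$ of diameter at most $R$ is s.p.s.d.

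This is clear if $\zeta$ vanishes on $D$. Otherwise $D\subset\{|x|_\infty\le3\rho\}$. Let $\zeta_0$ be a value of $\zeta$ on $D$, and replace $\zeta(x)\zeta(y)$ by $\zeta_0^2$. Nothing changes unless $D$ meets $\{|x|_\infty>\rho\}$, and in that case each entry changes by at most $C(R/\rho)^3$. As $\#D\le(R+1)^2$, the change has spectral norm at most $\eta/2$. For real $\sz$ supported in $D$ we therefore get
\begin{align*}
\Gamma\qf{\sz}&\ge\zeta_0^2\Bigl(\sum v(x)\sz_x\Bigr)^2-\zeta_0^2\Bigl(\sum\sz_x\Bigr)\Bigl(\sum v(x)^2\sz_x\Bigr)+\frac\eta2|\sz|^2+t\Bigl(\sum\sz_x\Bigr)^2\\
&\ge-(R+1)\,|\sz|\,\Bigl|\sum\sz_x\Bigr|+\frac\eta2|\sz|^2+t\Bigl(\sum\sz_x\Bigr)^2\ge0 .
\end{align*}

\emph{Conclusion.} Let $\varepsilon=c/\log^2R\le1$ and $\sM=\sA-(1-\varepsilon)\sP$. Then
\[
\tr(\sM\Gamma)=\sum_{e=xy}(\kappa_e+\varepsilon)\zeta(x)\zeta(y)(v(x)-v(y))^2+\eta\tr(\sM\mathsf D)+t\,\sM\qf{\varphi}.
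\]
On every edge with $\kappa_e>0$, either $v$ is constant or $\zeta$ vanishes. The two negative weights contribute $-4\delta$, and the terms with $\varepsilon$ at most $C\varepsilon\log\rho$. Next, $\eta\tr(\sM\mathsf D)\le C\eta\rho^2\le C/R$. Finally, $t\,\sM\qf{\varphi}\le Ct/\log(L/(3\rho))\le1/R$ for large $L$. Altogether,
\[
\tr(\sM\Gamma)\le-\frac{2c_0}{3\log R}+\frac{Cc}{\log R}+\frac CR<0
\]
if $c$ is small and $R$ is large. By the claim, $\sM$ is not a sum of s.p.s.d.\ matrices of width at most $R$. Since $\sP$ is such a sum, neither is $\sA-\gamma\sP$ for any $\gamma\ge1-\varepsilon$. As $\lambda_1\ge1$, the theorem follows.
\end{proof}

The matrix $\sM$ in this proof satisfies $\varepsilon\sP\le\sM\le2\sP$ and has no s.p.s.d.\ splitting of width $R=\exp\sqrt{c/\varepsilon}$. So the width in Remark~\ref{remsplit} is also optimal, up to the constant in the exponent.

\section{Preconditioned Galerkin method and convection-diffusion problem}\label{secConv}

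Let $d=2$, and add to~\eqref{model} the term $b\cdot\nabla u$, where $b=(\partial_2\psi,-\partial_1\psi)^T$ has a stream function $\psi\in C^1(\overline\Omega)$. We use continuous linear elements on the meshes of Section~\ref{secDG}, in the original units, and take for $\sP$ the matrix of the Laplacian. The convection term gives a skew-symmetric matrix $\sB$. By integration by parts,
\[
\int_\Omega(b\cdot\nabla u)\,v\,\dd x=\int_\Omega\psi\,(\partial_2u\,\partial_1v-\partial_1u\,\partial_2v)\,\dd x,\qquad u,v\in H_0^1(\Omega).
\]
The imaginary parts of the eigenvalues of $\sP^{-1}(\sA+\sB)$ are bounded by the spectral radius of $\sP^{-1}\sB$, see~\cite[Lemma~2.2]{GLPVZ}, and this value is attained if $\sA=\sP$. The spectral radius is the smallest $\beta$ for which the Hermitian matrix $\beta\sP+\ii\sB$ is positive semi-definite.

Let $\beta_R(h)$ be the infimum of those $\beta\ge0$ for which
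\begin{equation}\label{csplit}
\beta\sP+\ii\sB=\sum_m\sX_m ,
\end{equation}
where the matrices $\sX_m$ are Hermitian, positive semi-definite and of width at most $Rh$, and $\sX_m$ annihilates constant vectors unless one of its nodes is within the distance $Rh$ from $\partial\Omega$. The last condition holds whenever the interior local matrices of $\sP$ annihilate constants and the kernel condition ${\rm Ker}(\sP_k)\subseteq{\rm Ker}(\sB_k)$ of~\cite{GLPVZ} is imposed.

\begin{thm}\label{conv}
In this setting, for every fixed $R\ge1$,
\[
\lim_{h\to0}\beta_R(h)=\beta_*:=\tfrac12\bigl(\max\psi-\min\psi\bigr).
\]
The bound $\beta_*$ is obtained on every mesh from a splitting into single elements.
\end{thm}
\begin{proof}
Adding a constant to $\psi$, we may assume $|\psi|\le\beta_*$. The matrix $\sM=\beta\sP+\ii\sB$ is the sum of the element matrices
\[
\sM_\tau\qf{\su}=\int_\tau\beta|\nabla u|^2+\ii\psi\,(\partial_2u\,\partial_1\bar u-\partial_1u\,\partial_2\bar u)\,\dd x .
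\]
They are positive semi-definite for $\beta=\beta_*$, so $\beta_R(h)\le\beta_*$. For the functions $z^\pm(x)=x_1\pm\ii x_2$ and elements not touching the boundary,
\begin{equation}\label{zpm}
\sM_\tau\qf{z^\pm}=2\int_\tau(\beta\mp\psi)\,\dd x .
\end{equation}

Let $\omega\in C_c^\infty(\Omega)$ have zero mean. Since $\Omega$ is connected, $\omega=\partial_1F_2-\partial_2F_1$ for some $F\in C_c^\infty(\Omega)^2$. Define
\[
\Gamma(x,y)=-\tfrac14\bigl(|\omega(x)|+|\omega(y)|\bigr)|x-y|^2+2\ii\int_{[x,y]}F\cdot\dd l,\qquad
\mathcal L(\sX)=\sum_{x,y}\sX_{xy}\Gamma(x,y),
\]
where the sum is over the nodes. Fix a point $x^0$, and put $\omega_0=\omega(x^0)$. The linear Taylor polynomial of $F$ at $x^0$ is the sum of a gradient and the field $\frac12\omega_0(-x_2,x_1)^T$. The integral of the latter over the segment $[x,y]$ is $\frac12\omega_0(x_1y_2-x_2y_1)$. Moreover,
\[
\overline{z^\pm(x)}\,z^\pm(y)=-\tfrac12|x-y|^2\pm\ii(x_1y_2-x_2y_1)+\tfrac12|x|^2+\tfrac12|y|^2 .
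\]
Choose the sign $\pm$ as the sign of $\omega_0$. For $x,y$ within the distance $Rh$ from $x^0$ we obtain
\[
\Gamma(x,y)=|\omega_0|\,\overline{z^\pm(x)}\,z^\pm(y)+g_1(x)+g_2(y)+O(h^3)
\]
with some functions $g_1,g_2$. Here and below the constants may depend on $R$ and $F$, but not on $h$ or $x^0$. If a Hermitian matrix $\sX$ acts on these nodes and annihilates constants, the terms $g_1$ and $g_2$ drop out, and
\begin{equation}\label{LX}
\mathcal L(\sX)=|\omega_0|\,\sX\qf{z^\pm}+O\Bigl(h^3\sum_{x,y}|\sX_{xy}|\Bigr).
\end{equation}
For the exceptional matrices near $\partial\Omega$ we have $\mathcal L(\sX)=0$ once $h$ is small, because $F$ has a compact support.

Suppose that~\eqref{csplit} holds with some $\beta\le\beta_*$. The matrices $\sX_m$ are positive semi-definite and have a bounded number of nonzero rows. The sum of the moduli of all their entries is therefore $O(\tr\sM)=O(h^{-2})$. By~\eqref{LX}, the real number $\mathcal L(\sM)$ is at least $-O(h)$. On the other hand, we can apply~\eqref{LX} to the element matrices and use~\eqref{zpm}, which gives
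\[
\mathcal L(\sM)=2\int_\Omega\bigl(\beta|\omega|-\psi\omega\bigr)\,\dd x+O(h).
\]
Hence
\[
\liminf_{h\to0}\beta_R(h)\int_\Omega|\omega|\,\dd x\ge\int_\Omega\psi\omega\,\dd x .
\]
Take for $\omega$ the difference of two nonnegative bumps of integral one, concentrated near points where $\psi$ is maximal and minimal, respectively. This gives $\liminf_{h\to0}\beta_R(h)\ge\beta_*$.
\end{proof}

\begin{ex}\label{exconv}
Let $\Omega=(0,1)\times(0,L)$ and $b=(1,0)^T$, so that $\psi=x_2$ and $\beta_*=L/2$. By Friedrichs' inequality,
\[
|\sB\qf{\su}|\le\|\partial_1u\|_{L^2}\|u\|_{L^2}\le\pi^{-1}\sP\qf{\su}.
\]
The spectral radius of $\sP^{-1}\sB$ is at most $1/\pi$ on every mesh. For every fixed patch size, the best local bound thus exceeds it asymptotically by a factor of at least $\pi L/2$.
\end{ex}

\begin{ex}
The convection example in~\cite{GLPVZ} has $\Omega=(0,1)^2$ and $b=10(-x_2,x_1)^T$. Here $\psi=-5|x|^2$ and $\beta_*=5$. For $a_{\rm p}={\rm diag}(19,2)$, the same element splitting and the inequality
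\[
2|\partial_1u|\,|\partial_2u|\le\bigl(19|\partial_1u|^2+2|\partial_2u|^2\bigr)/\sqrt{38}
\]
give the bound $5/\sqrt{38}<0.82$. Both bounds remain valid when a nonnegative reaction term is added to $\sP$, as it is there. They improve on the reported bounds $6.7$ and $3.5$. The optimality statement of Theorem~\ref{conv} concerns only the preconditioner without reaction.
\end{ex}

\begin{remark}
Write $u=u_1+\ii u_2$ and let $\beta>\beta_*$. Then $\beta\sP+\ii\sB$ represents a real symmetric, uniformly elliptic system of two equations without lower order terms, preconditioned by the vector Laplacian. In Example~\ref{exconv}, its smallest eigenvalue is at least $\beta-1/\pi$. By Theorem~\ref{conv}, the analogue of Algorithm~1 gives at most $\beta-L/2+o(1)$ as $h\to0$, for every $R$ and $\varepsilon$. So Theorem~\ref{main} does not extend to systems. A related obstruction for constant coefficients is the existence of nonnegative biquadratic forms that are not sums of squares~\cite{Terpstra}.
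\end{remark}

\section{Conclusion}

For scalar diffusion problems with Dirichlet conditions on quasi-uniform meshes, the gap between local bounds and the spectrum is caused by the choice of the splitting. Patches of a size independent of the mesh reduce it below any tolerance, in the value and in the relative index, for all eigenvalues at once and for arbitrary bounded coefficients. The worst-case error in the value has exactly the order $1/\log^2R$. For convection and for systems a gap can remain for patches of any fixed size, as long as the splitting keeps constants in the kernels.

These results describe what local bounds can achieve in the worst case. The constants in the proofs are large, the exponent $1/10$ has not been optimized, and we have not tested Algorithm~1 numerically. Strongly graded meshes and general reaction terms are not covered, and the constants depend on the contrast of the reference data.

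The coefficient in Theorem~\ref{sharp} is tuned to the patch size. It remains open which classes of data admit an algebraic rate in $R$, and what the best error in the index is. It would also be useful to know whether one coarse global problem, added to the local ones, restores asymptotic exactness for convection.

\end{document}
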